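\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Feedforward coupling produces random matrix fluctuations of fronts in weakly noisy Heaviside neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether coupling between the layers of a stochastic neural field still regularizes traveling fronts when it runs in only one direction. The model is a chain of $N$ identical excitatory layers with Heaviside firing rates, exponential weights, staggered initial fronts, and additive noise of small amplitude $\ve^{1/2}$. The fronts do not lock. Starting from the full field equations, we prove that their positions follow the free energies of an O'Connell--Yor directed polymer. Suppose noise correlations between layers decay with distance, and let $\ve\to0$ with $T\gg1/\ve$ and $\log T\ll1/\ve$. Then the rescaled position of the last front at time $T$ converges to the largest eigenvalue of an $N\times N$ matrix from the Gaussian unitary ensemble. For two layers, the variance is $2-4/\pi$ times that of an isolated front. This factor does not depend on the coupling strength, and it holds even if both layers receive the same noise field, provided its spatial correlations decay. For independent noise and slowly growing $N$, the fluctuations are Tracy--Widom and the factor is of order $N^{-1/3}$. We also compute how weak feedback between two layers removes the effect.
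\end{abstract}

\maketitle

\section{Introduction}

Excitatory connections between cortical layers are far from symmetric. In sensory and motor cortex there are dominant pathways along which one layer drives the next, with much weaker projections in return \cite{douglas04,weiler08}. Cortex also supports traveling waves of activity \cite{ermentrout01}, whose timing is degraded by noise. It is therefore natural to ask what a one-way pathway does to the reliability of a wave.

Kilpatrick \cite{kilpatrick14} studied two reciprocally coupled neural field layers. Their fronts lock at a fixed offset, and a small-noise expansion gives an Ornstein--Uhlenbeck process for the two positions. Its long-time diffusion coefficient is
\begin{align}
D_+=\frac{\kappa_2^2D_1+2\kappa_1\kappa_2D_c+\kappa_1^2D_2}{(\kappa_1+\kappa_2)^2}, \label{Dplus}
\end{align}
where $\kappa_j$ measures the input to layer $j$, $D_j$ is its diffusion coefficient in isolation, and $D_c$ measures shared noise. If $D_1=D_2=D$, then (\ref{Dplus}) predicts no benefit in two cases: when one connection is absent, and when the noise is completely shared. However, the deterministic analysis in \cite{kilpatrick14} also shows that the offset diverges as one connection is removed. Formula (\ref{Dplus}) comes from linearizing in that offset, so it leaves open what a feedforward network does.

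We answer this question for the explicit model of \cite{kilpatrick14}, with Heaviside firing rates and exponential weights, extended to a chain of $N$ identical layers with staggered initial fronts. A driven front runs ahead of its driver and is pushed from behind. We prove that, for weak noise, the positions are close to the free energies of the semidiscrete polymer of O'Connell and Yor \cite{oconnell01}. For two layers whose noise correlations decay with distance, the position $X_2$ of the driven front satisfies, as $\ve\to0$,
\begin{align*}
\frac{\Var X_2(T)}{DT}\longrightarrow
\begin{cases}
2/3, & \log(1/\ve)\ll T\ll1/\ve,\\
2-4/\pi, & T\gg1/\ve,\quad \log T\ll1/\ve.
\end{cases}
\end{align*}
In the second regime the limit law for layer $N$ is that of the largest eigenvalue in the $N\times N$ Gaussian unitary ensemble (GUE). Completely shared noise with decaying spatial correlations is included, because the fronts separate and then sample different parts of the noise field.

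The closest earlier work is that of Bressloff and Kilpatrick \cite{bressloff15}. They formally derived nonlinear Langevin equations for two weakly and reciprocally coupled fronts, and observed that the effective noise correlation depends on the offset. Poll and Kilpatrick \cite{poll17} allowed feedforward architectures for bumps, which are entrained by their driver. The diffusion of a single front was computed formally in \cite{bressloff12}. Rigorous descriptions \cite{kruger14,inglis16,lang16,maclaurin20} assume smooth firing rates and noise that is square integrable in space, and fronts of reaction--diffusion equations have been tracked for exponentially long times in \cite{hamster20}. Our reduction allows a discontinuous firing rate, additive noise that is stationary on the whole line, and coupling of order one, and it has no locked wave to expand about. We use threshold crossings as variables, as in \cite{coombes11}. Deterministic cascades of fronts have been studied for Fisher--KPP systems \cite{stavrianidi26}. The limiting objects are known: Brownian last passage times arise for queues in series \cite{glynn91}, and their GUE law is due to \cite{baryshnikov01,gravner01}. What is new here is that the neural field converges to them, and the error bound that proves it.

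Section \ref{mod} describes the model. In section \ref{front} we solve the noise-free chain, prove the polymer approximation, and calculate the law of the last front. Section \ref{ext} treats deep chains and weak feedback.

\section{Laminar neural field model}\label{mod}

The activity of layer $j=1,\dots,N$ at $x\in\mathbb R$ obeys
\begin{align}
\d u_j=\big[-u_j+w*f(u_j)+\bar w\,w*f(u_{j-1})+\beta\,w*f(u_{j+1})\big]\d t+\ve^{1/2}\d W_j, \label{model}
\end{align}
where terms with index $0$ or $N+1$ are omitted. Here $w(x)=\e^{-|x|}/2$, the feedforward strength $\bar w>0$ is fixed and need not be small, and $\beta\ge0$ is a weak feedback. Our main case is $\beta=0$. The firing rate is $f(u)=1$ for $u>\theta$ and $f(u)=0$ for $u<\theta$, with $0<\theta<1/2$.

An isolated layer without noise has the front solution $U(x-ct)$, where
\begin{align*}
c=\frac1{2\theta}-1,\qquad U(\xi)=\int_0^\infty\e^{-s}S(\xi+cs)\,\d s,\qquad S(z)=\int_z^\infty w(x)\,\d x .
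\end{align*}
We fix any spacing $\ell>0$ and start from
\begin{align*}
u_j(x,0)=U(x-x_j),\qquad x_j=(j-1)\ell .
\end{align*}

The noises are centered and jointly Gaussian, with
\begin{align*}
\mathbb E\,W_j(x,t)W_k(y,s)=\min(t,s)\times\begin{cases}C(x-y),&j=k,\\ C_c(x-y),&j\ne k.\end{cases}
\end{align*}
Independent noise is the case $C_c=0$, and completely shared noise is the case $C_c=C$. We assume that $C(0)>0$ and that $C$ has a spectral measure with a finite moment of some order greater than two. This covers the three examples in \cite{kilpatrick14}, namely $\chi$, $\chi\cos(x/\sigma)$ and $\chi(1+|x|)\e^{-|x|}$. The fields
\begin{align*}
\eta_j(x,t)=\ve^{1/2}\int_0^t\e^{-(t-s)}\d W_j(x,s)
\end{align*}
and $\partial_x\eta_j$ are then continuous. By the Dudley and Borell--TIS inequalities, there is a constant $K$ such that on every unit square of the $(x,t)$ half plane
\begin{align}
\mathbb P\big(\sup(|\eta_j|+|\partial_x\eta_j|)>r\ve^{1/2}\big)\le K\e^{-r^2/K}. \label{tail}
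\end{align}

A solution of (\ref{model}) means a continuous field $u$ that satisfies the integrated equation and is adapted to a filtration for which $W$ is a Wiener process. Where $u_j=\theta$, the rate $f(u_j)$ may take any progressively measurable value in $[0,1]$. Solutions exist on a suitable probability space. Indeed, if $f$ is replaced by steep sigmoids, then $u_j-\eta_j$ is bounded and Lipschitz uniformly in the gain, and one takes a subsequential limit in law, using the weak-$*$ topology for the rates. Our results hold for every solution, so uniqueness is not needed.

Two constants will appear throughout:
\begin{align}
\kappa=\frac{\bar w}{2\theta},\qquad D=\frac{\ve}{4\theta^4}\int_0^\infty\!\!\int_0^\infty\e^{-r-r'}C\big(c(r-r')\big)\,\d r\,\d r'>0. \label{Ddef}
\end{align}
The second is the single-layer diffusion coefficient of \cite{kilpatrick14}. For example, $D=\ve\chi(1-\theta)/\theta^3$ when $C(x)=\chi(1+|x|)\e^{-|x|}$.

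\section{Feedforward excitatory network}\label{front}

\subsection{Front propagation without noise}

Let $\ve=\beta=0$. We look for a solution in which layer $j$ is active on $(-\infty,X_j(t))$, each $X_j$ is increasing, and $X_1<\dots<X_N$. Since $S(z)=\e^{-z}/2$ for $z\ge0$, the condition $u_j(X_j(t),t)=\theta$ reads
\begin{align}
\theta\e^{X_j(t)}=\theta\e^{x_j-t}+\frac12\int_0^t\e^{-(t-s)}\big(\e^{X_j(s)}+\bar w\e^{X_{j-1}(s)}\big)\d s . \label{detint}
\end{align}
This system is linear in the variables $\e^{X_j}$, and its solution is
\begin{align}
X_j(t)=ct+\log z_j(t),\qquad z_j(t)=\sum_{k=1}^j\e^{x_k}\frac{(\kappa t)^{j-k}}{(j-k)!}. \label{detsol}
\end{align}
We have $z_j\ge\e^\ell z_{j-1}$, and the resulting profiles decrease in $x$, so the ansatz is consistent. Neighboring fronts therefore separate like $\log t$.

\subsection{Noise-induced motion of the fronts}

Stationary Gaussian noise on the whole line can create threshold crossings very far away at once. We therefore define the front within a large window. Given a time horizon $T\ge1$, put
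\begin{align*}
R=NT/\ve,\qquad L=\log R,\qquad X_j(t)=\sup\{x\in[-R,R]:u_j(x,t)\ge\theta\},
\end{align*}
with $X_j=-R$ if the set is empty. For continuous paths $Y_j$ starting at zero, set $Z_0=0$ and
\begin{align}
Z_j(t)=\e^{Y_j(t)}\Big(\e^{x_j}+\kappa\int_0^t\e^{-Y_j(s)}Z_{j-1}(s)\,\d s\Big). \label{polymer}
\end{align}
When the $Y_j$ are independent Brownian motions, these are O'Connell--Yor partition functions \cite{oconnell01}. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{theorem}\label{approx}
There are $k_0,K>0$, depending only on $\theta,\bar w,\ell$ and $C$, with the following property. Suppose $\ve\le k_0$, $N^2\ve L\le k_0$ and $\beta\le\ve^{1/2}$. With probability at least $1-R^{-8}$, the point $X_j(t)$ is the only threshold crossing of layer $j$ in $[-R,R]$, for all $j$ and $t\le T$. Moreover,
\begin{align}
\Big\|\max_j\sup_{t\le T}\big|X_j(t)-\hat ct-\log Z_j(t)\big|\Big\|_2\le KN\sqrt{\ve L}\,\big(1+\sqrt{\ve T}+\beta T\big), \label{main}
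\end{align}
where $Z_j$ is built from $Y_j=B_j+H_j$, and:
\begin{itemize}
\item the speed $\hat c=\hat c(\ve,N,T)$ is deterministic, with $|\hat c-c|\le K\ve$;
\item each $B_j$ is a Brownian motion of variance $Dt$, and they are independent if $C_c=0$;
\item $H_j(0)=0$ and $0\le\dot H_j\le\beta/(2\theta^2)$.
\end{itemize}
The processes $B_j$ and $H_j$ are given by (\ref{BH}) below.
\end{theorem}

For fixed $N$ and $\beta=0$, the error is negligible against the fluctuation scale $\sqrt{\ve T}$ whenever $T\gg\log(1/\ve)$ and $\log T\ll1/\ve$. Over such times we cannot afford to truncate the speed at any finite order in $\ve$. Instead we show that, apart from the coupling, the nonlinear part of the velocity is the same functional of the recent noise in every layer. It then contributes the same mean speed to each.

In the proof, $K$ and the constants in $O(\cdot)$ depend only on $\theta,\bar w,\ell,C$, and $k_0$ is taken sufficiently small at the end. Guided by (\ref{detint}), define a phase $\Phi_j$ by
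\begin{align}
\theta\e^{\Phi_j(t)}=\theta\e^{x_j-t}+\frac12\int_0^t\e^{-(t-s)}\big(\e^{X_j(s)}+\bar w\e^{X_{j-1}(s)}\big)\d s. \label{phase}
\end{align}
It is adapted and Lipschitz. Put $y_j=X_j-\Phi_j$ and $G_j=\e^{\Phi_{j-1}-\Phi_j}$, with $G_1=0$. Then, for almost every $t$,
\begin{align}
\dot\Phi_j=P(y_j)+\kappa\e^{y_{j-1}}G_j,\qquad P(y)=\frac{\e^y}{2\theta}-1 . \label{phidot}
\end{align}
We also shift the noise increments along with the phase:
\begin{align*}
\tilde W_j(x,t)=\int_0^t\d W_j\big(x+\Phi_j(s)-cs,s\big),\qquad \tilde\eta_j(x,t)=\ve^{1/2}\int_0^t\e^{-(t-s)}\d\tilde W_j(x,s).
\end{align*}
By L\'evy's characterization, $\tilde W_j$ has the same law as $W_j$, so (\ref{tail}) holds for $\tilde\eta_j$.

Let $\delta=K_0\sqrt{\ve L}$. Let $\Omega_0$ be the event that $|\eta_j|+|\partial_x\eta_j|\le\delta$ and $|\tilde\eta_j|+|\partial_x\tilde\eta_j|\le\delta$ for all $j$, $|x|\le2R$ and $t\le T$. By (\ref{tail}) and a union bound, we can fix $K_0\ge1$ so that $\mathbb P(\Omega_0^c)\le R^{-8}$. Note that $N\delta$ is small, that $\beta\le\delta$ and $R^{-1/2}\le\delta$, and that $N+T\le2\ve R$.

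Finally, let $\bar c=c+\kappa+1$ and $g(z)=(\cosh z-1){\bf 1}_{z>0}$. Extend $X_j(s)=\Phi_j(s)=x_j+cs$ to $s<0$. The potential due to feedback is
\begin{align*}
h_j(x,t)=\beta\int_0^t\e^{-(t-s)}\,w*f(u_{j+1})(x,s)\,\d s,\qquad 0\le h_j\le\beta,\quad|\partial_xh_j|\le\beta .
\end{align*}

\begin{lemma}\label{interface}
On $\Omega_0$, for all $j$ and $t\le T$, we have $u_j>\theta$ on $[-R,X_j)$ and $u_j<\theta$ on $(X_j,R]$. Also
\begin{gather}
|y_j|\le12\delta/\theta,\qquad G_j\le\e^{-\ell/2},\qquad c/2\le\dot\Phi_j\le\bar c, \label{apriori}\\
\frac{\d}{\d t}\log G_j=\kappa(G_{j-1}-G_j)+O(\delta)\qquad(j\ge2), \label{gap}\\
\theta\e^{-y_j(t)}=\theta-(\eta_j+h_j)(X_j(t),t)+\int_{-\infty}^t\e^{-(t-s)}g\big(X_j(s)-X_j(t)\big)\d s+O(\e^{-R/2}). \label{threshold}
\end{gather}
\end{lemma}

\begin{proof}
Write $u_j=v_j+\eta_j+h_j$, so that
\begin{align*}
v_j(\cdot,t)=\e^{-t}U(\cdot-x_j)+\int_0^t\e^{-(t-s)}\,w*\big[f(u_j)+\bar wf(u_{j-1})\big]\d s .
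\end{align*}
Then $0\le v_j\le1+\bar w$, and $v_j$ and $\partial_xv_j$ are jointly continuous.

\emph{Distant activity.} For $|x|\le2R$ we have $|u_j-v_j|\le2\delta$. Hence $f(u_j)\le2v_j/\theta$ and $1-f(u_j)\le2(1-v_j)_+$ there. The function $\psi(x)=\e^{-\theta x}+\e^{\theta(x-2R)}$ is at least one for $|x|\ge2R$, and $w*\psi=\psi/(1-\theta^2)$. Let $n(t)=\max_j\sup_xv_j/\psi$, which is finite. Then $f(u_j)\le(1+2n/\theta)\psi$ on the whole line. Since $U(\xi)\le\e^{-\theta\xi}$,
\begin{align*}
n(t)\le\e^{\theta x_N}+K\int_0^t(1+n(s))\,\d s .
\end{align*}
Thus $n\le\e^{K(N+T)}\le\e^{2K\ve R}$. As $\psi\le2\e^{-\theta R/4}$ on $[R/4,R]$, we get $u_j<\theta$ on that interval. Now apply the same argument to $(1-v_j)_+/\psi(-x)$, using $1-U(\xi)\le2\e^{\theta\xi}$ and dropping the nonnegative feedforward input. It gives $u_j>\theta$ on $[-R,-R/4]$.

\emph{A single crossing.} Let $r\le\ell/4$ be a small constant, chosen below. Consider the following conditions at time $t$, for all $j$:
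\begin{align}
\begin{gathered}
|\Phi_j|<R/5,\qquad|v_j(\Phi_j,t)-\theta|<\delta,\qquad\partial_xv_j<-\theta/2\ \text{ for }|x-\Phi_j|\le r,\\
v_j>\theta+2\delta\ \text{ on }[-R/4,\Phi_j-r],\qquad v_j<\theta-2\delta\ \text{ on }[\Phi_j+r,R/4].
\end{gathered}\label{boot}
\end{align}
They imply that $u_j$ has exactly one crossing in $[-R,R]$. They also give $|u_j(\Phi_j,t)-\theta|\le3\delta$ and $\partial_xu_j\le-\theta/4$ for $|x-\Phi_j|\le r$, so $|y_j|\le12\delta/\theta$. The conditions are open in $t$. Suppose they first fail at $\tau\in[0,T]$.

Before time $\tau$, and while all $G_j\le1$, equation (\ref{phidot}) gives (\ref{gap}). Consequently $\sup G_j\le\max(\e^{-\ell},\sup G_{j-1}+K\delta)$, and so $G_j\le\e^{-\ell}+KN\delta\le\e^{-\ell/2}$. The value one is never reached, and (\ref{apriori}) holds before $\tau$. In particular $0\le\Phi_j(\tau)\le\ell N+\bar cT<R/5$.

For $s<\tau$ the rate $f(u_j(\cdot,s))$ equals ${\bf 1}_{x<X_j(s)}$ almost everywhere on $[-R,R]$. Hence, for $t\le\tau$ and $|x|\le R/4$, the function $v_j$ agrees with
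\begin{align*}
\bar v_j(x,t)=\int_{-\infty}^t\e^{-(t-s)}S\big(x-X_j(s)\big)\d s+\bar w\int_0^t\e^{-(t-s)}S\big(x-X_{j-1}(s)\big)\d s
\end{align*}
up to $O(\e^{-R/2})$, and so do their $x$ derivatives. The function $\bar v_j$ decreases in $x$. Take $x=\Phi_j(t)+y$ with $|y|\le r$. By (\ref{apriori}), the argument of $S$ in the second integral is positive. The identity $S(z)=\e^{-z}/2-g(-z)$ and (\ref{phase}) then give
\begin{align}
\bar v_j(\Phi_j(t)+y,t)=\theta\e^{-y}-\int_{-\infty}^t\e^{-(t-s)}g\big(X_j(s)-\Phi_j(t)-y\big)\d s. \label{local}
\end{align}
The argument of $g$ is at most $K\delta+|y|-c(t-s)/2$. So the integral is $O((\delta+|y|)^3)$, and its $y$ derivative is $O((\delta+|y|)^2)$. Choose $r$ so small that $\partial_x\bar v_j\le-3\theta/4$ for $|y|\le r$ whenever $\delta\le r$. Since $\bar v_j(\Phi_j,t)=\theta+O(\delta^3)$ and $\bar v_j$ is monotone, all of (\ref{boot}) holds at $\tau$ once $k_0$ is small. This contradiction proves (\ref{boot}) on $[0,T]$. Taking $y=y_j(t)$ in (\ref{local}) gives (\ref{threshold}).
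\end{proof}

We record two consequences on $\Omega_0$. By (\ref{gap}), $(1/G_j)'\le\kappa+K\delta/G_j$. Therefore, for $0\le s\le t\le T$,
\begin{align}
G_j(s)\le\big(1+\kappa(t-s)\big)\e^{K\delta(t-s)}G_j(t)\le K\e^{(t-s)/4}G_j(t). \label{slow}
\end{align}
Integrating (\ref{gap}), using the first bound in (\ref{slow}) and inducting on $j$, we also get
\begin{align}
\frac1T\int_0^TG_j(t)\,\d t\le Kj\Big(\delta+\frac{\log(1+T)}{T}\Big). \label{apart}
\end{align}

\begin{lemma}\label{velocity}
Let $m=\lceil4L\rceil$. There are processes $Q_j$ with $\|Q_j(t)\|_2\le K\ve$ such that $Q_j(t)$ depends only on the increments of $\tilde W_j$ on $[(t-m)_+,t]$, and has the same law for all $j$ and all $t\ge m$. On $\Omega_0$, for almost every $t\le T$,
\begin{align}
\dot\Phi_j=c+\frac{\tilde\eta_j(ct,t)+h_j(X_j,t)}{2\theta^2}+Q_j+\kappa G_j+O\big(\delta\,[G_j+\beta+\e^{-t/4}+T^{-1}]\big). \label{vel}
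\end{align}
\end{lemma}

\begin{proof}
Fix $j$ and $t$, drop the index $j$, and let $t_0=(t-m)_+$. For functions on $[t_0,t]$ use the norm $\|\phi\|_*=\sup_s\e^{-(t-s)/4}|\phi(s)|$.

\emph{Change of frame.} For $s\in[t_0,t]$ set
\begin{align*}
\Theta(x,s)&=\tilde\eta(x+cs,s)-\e^{-(s-t_0)}\tilde\eta(x+cs,t_0),\\
\Xi(x,s)&=\eta(x+\Phi(s),s)-\e^{-(s-t_0)}\eta(x+\Phi(s),t_0).
\end{align*}
The field $\Theta$ depends only on the increments of $\tilde W$ on $[t_0,t]$. By stationarity, the law of $\Theta(\cdot,t_0+\cdot)$ does not depend on $t_0$. Both fields vanish at $t_0$, and both have the martingale differential $\ve^{1/2}\d W(x+\Phi(s),s)$. Thus
\begin{align*}
\partial_s(\Theta-\Xi)=-(\Theta-\Xi)+c\,\partial_x\Theta-\dot\Phi\,\partial_x\Xi .
\end{align*}
There is no It\^o correction because $\Phi$ is Lipschitz. The identity involves only one spatial derivative, so it follows from the case of smooth noise by mollification in $x$.

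For any bounded measurable $q$, integrate this equation along the curve $a\mapsto x+\int_a^sq$. The result is that the following two expressions are equal:
\begin{align}
\zeta_q(x,s)&:=\Theta(x,s)+\int_{t_0}^s\e^{-(s-a)}\big(q(a)-c\big)\,\partial_x\Theta\Big(x+\int_a^sq,\,a\Big)\d a \label{zeta1}\\
&\phantom{:}=\Xi(x,s)+\int_{t_0}^s\e^{-(s-a)}\big(q(a)-\dot\Phi(a)\big)\,\partial_x\Xi\Big(x+\int_a^sq,\,a\Big)\d a. \label{zeta2}
\end{align}
This holds pathwise, for all $q$ at once. The first form will define $Q$ from $\Theta$ alone, and the second will compare it with the true front.

\emph{Construction of $Q$.} Let $E$ be the event that $|\Theta|+|\partial_x\Theta|\le2\delta$ on the region
\begin{align*}
\mc R=\{(x,s):t_0\le s\le t,\ |x|\le1+\bar c(t-s)\}.
\end{align*}
Call a measurable function $\phi$ on $[t_0,t]$ admissible if $|\phi|\le12\delta/\theta$. Then $c/2\le P(\phi)\le\bar c$. For admissible $\phi$ and $q\ge c/2$, put
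\begin{align*}
\rho[\phi,q](s)=\int_{t_0}^s\e^{-(s-a)}g\Big(\phi(a)-\phi(s)-\int_a^sq\Big)\d a .
\end{align*}
Only $a\ge s-1$ contributes, and $|g'|\le K\delta$ on the arguments that occur. With suprema taken over $[s-1,s]\cap[t_0,t]$, it follows that
\begin{align}
\rho[\phi,q](s)\le K\sup|\phi|^2,\qquad\big|\rho[\phi,q]-\rho[\tilde\phi,\tilde q]\big|(s)\le K\delta\sup\big(|\phi-\tilde\phi|+|q-\tilde q|\big). \label{rho}
\end{align}
On $E$, define $F[\phi]$ by the threshold equation of an isolated layer,
\begin{align}
\theta\e^{-F[\phi](s)}=\theta-\zeta_{P(\phi)}(\phi(s),s)+\rho[\phi,P(\phi)](s). \label{F}
\end{align}
By (\ref{zeta1}) and (\ref{rho}), the right side is within $2\delta+K\delta^2$ of $\theta$. So $F$ preserves admissibility. Let $\phi_0=0$ and $\phi_{k+1}=F[\phi_k]$, and set
\begin{align*}
Q(t)={\bf 1}_E\Big[P(\phi_m(t))-c-\frac{\Theta(0,t)}{2\theta^2}\Big].
\end{align*}
For $t\ge m$ this is one fixed functional of $\Theta(\cdot,t_0+\cdot)$. The claims about dependence and law follow.

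\emph{Size of $Q$.} Let $\nu=\sup_{\mc R}\e^{-(t-s)/4}(|\Theta|+|\partial_x\Theta|)$. Summing (\ref{tail}) over unit squares with these weights gives $\|\nu\|_4\le K\ve^{1/2}$. On $E$, (\ref{zeta1}) and (\ref{rho}) give $\|F[\phi]\|_*\le K\nu+K\delta\|\phi\|_*$. Hence $\|\phi_k\|_*\le K\nu$ for every $k$. For $\phi=\phi_{m-1}$ we then have $\rho[\phi,P(\phi)](t)\le K\nu^2$ and
\begin{align*}
\big|\zeta_{P(\phi)}(\phi(t),t)-\Theta(0,t)\big|\le\nu|\phi(t)|+K\nu^2\int_{t_0}^t\e^{-(t-a)/2}\d a\le K\nu^2 .
\end{align*}
Since $P(\phi_m)+1=1/(2\theta\e^{-\phi_m})$, expanding (\ref{F}) gives $|Q(t)|\le K\nu^2$. Thus $\|Q(t)\|_2\le K\ve$.

\emph{Comparison with the front.} Let $t\le T$ and work on $\Omega_0$. Then $E$ holds, $|\Xi|+|\partial_x\Xi|\le2\delta$ on $\mc R$, and $y=X-\Phi$ is admissible. Write $h(s)=h_j(X_j(s),s)$. Discarding the contributions from before $t_0$ in (\ref{threshold}) gives
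\begin{align}
\theta\e^{-y(s)}=\theta-\Xi(y(s),s)-h(s)+\rho[y,\dot\Phi](s)+O\big(\delta\e^{-(s-t_0)/4}\big), \label{true}
\end{align}
where we used $\e^{-R/2}\le K\delta\e^{-m/4}$. For admissible $\phi$, (\ref{phidot}) gives $|P(\phi)-\dot\Phi|\le K(|\phi-y|+G)$. Also $\|G\|_*\le KG(t)$ by (\ref{slow}). Subtract (\ref{true}) from (\ref{F}), and use (\ref{zeta2}) and (\ref{rho}). With $J=G(t)+\e^{-(t-t_0)/4}$, we obtain
\begin{align}
\big\|\theta\e^{-F[\phi]}-\theta\e^{-y}-h\big\|_*\le K\delta\big(\|\phi-y\|_*+J\big). \label{contract}
\end{align}
In particular $\|F[\phi]-y\|_*\le\e^{-1}\|\phi-y\|_*+K(\beta+\delta J)$. Since $\|y\|_*\le K\delta$ and $\e^{-m}\le J$, iteration yields $\|\phi_{m-1}-y\|_*\le K(\beta+\delta J)$. One more use of (\ref{contract}), at $s=t$, gives
\begin{align*}
P(y(t))-P(\phi_m(t))=\frac{\e^{y(t)+\phi_m(t)}}{2\theta^2}\big(\theta\e^{-\phi_m(t)}-\theta\e^{-y(t)}\big)=\frac{h(t)}{2\theta^2}+O\big(\delta[\beta+J]\big).
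\end{align*}
Finally, $\Theta(0,t)=\tilde\eta(ct,t)+O(\delta J)$ and $\e^{-(t-t_0)/4}\le\e^{-t/4}+T^{-1}$. Substitution in (\ref{phidot}) proves (\ref{vel}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
The claim about crossings is part of Lemma \ref{interface}. Let $\bar q=\mathbb EQ_j(m)$ and $\hat c=c+\bar q$. Define
\begin{align}
B_j(t)=\frac{\ve^{1/2}}{2\theta^2}\int_0^\infty\e^{-r}\Big[\int_0^t\d W_j(\Phi_j(s)+cr,s)\Big]\d r,\qquad H_j(t)=\frac1{2\theta^2}\int_0^th_j(X_j(s),s)\,\d s. \label{BH}
\end{align}
Each $B_j$ is a continuous martingale with quadratic variation $Dt$. For $j\neq k$,
\begin{align}
\frac{\d}{\d t}[B_j,B_k]=\frac{\ve}{4\theta^4}\int_0^\infty\!\!\int_0^\infty\e^{-r-r'}C_c\big(\Phi_j-\Phi_k+c(r-r')\big)\d r\,\d r'. \label{cross}
\end{align}
L\'evy's characterization gives the stated properties of the $B_j$.

We now integrate (\ref{vel}). By the stochastic Fubini theorem,
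\begin{align*}
\int_0^t\tilde\eta_j(cs,s)\,\d s=2\theta^2B_j(t)-\int_0^\infty\e^{-r}\tilde\eta_j(ct+cr,t)\,\d r .
\end{align*}
By (\ref{tail}) and Minkowski's inequality, the supremum of the last integral over $t\le T$ has $L^2$ norm at most $K\sqrt{\ve L}$.

Next split the integral of $Q_j-\bar q$ into blocks $[km,(k+1)m]$. For $k\ge1$ the block integrals are centered, with $L^2$ norm at most $K\ve m$. Those with even $k$ are independent, and so are those with odd $k$. Doob's inequality bounds the largest partial sum by $K\ve\sqrt{mT}$ in $L^2$. The first block and a final incomplete block are bounded by the largest of the integrals of $|Q_j-\bar q|$ over a block intersected with $[0,T]$. Summing the squares of these integrals gives the same bound. Thus
\begin{align*}
\Big\|\sup_{t\le T}\Big|\int_0^t(Q_j-\bar q)\,\d s\Big|\Big\|_2\le K\ve\sqrt{LT}.
\end{align*}

It follows that on $\Omega_0$
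\begin{align*}
\Phi_j(t)=x_j+\hat ct+Y_j(t)+e_j(t)+\kappa\int_0^t(1+\gamma_j)\,\e^{\Phi_{j-1}-\Phi_j}\,\d s,
\end{align*}
where $|\gamma_j|\le K\delta$, $e_j(0)=0$, and
\begin{align*}
\big\|{\bf 1}_{\Omega_0}\sup_{t\le T}|e_j|\big\|_2\le K\sqrt{\ve L}\,(1+\sqrt{\ve T}+\beta T).
\end{align*}
So $\hat Z_j=\e^{\Phi_j-\hat ct}$ solves (\ref{polymer}) with $Y_j+e_j$ in place of $Y_j$ and a factor $1+\gamma_j$ inside the integral. All terms in (\ref{polymer}) are positive, and therefore
\begin{align*}
\sup_{t\le T}\big|\log(\hat Z_j/Z_j)\big|\le\sup_{t\le T}\big|\log(\hat Z_{j-1}/Z_{j-1})\big|+2\sup_{t\le T}|e_j|+K\delta ,
\end{align*}
where the first term on the right is absent for $j=1$. Summing over $j$ and using $|X_j-\Phi_j|\le K\delta$ proves the bound on $\Omega_0$.

In all cases $|X_j|\le R$ and $|\log Z_j|\le x_N+\kappa T+2\sum_k\sup|Y_k|$. The error in (\ref{main}) thus has $L^4$ norm at most $KR$. By H\"older's inequality, $\Omega_0^c$ contributes at most $KR\cdot R^{-2}\le K\ve$.
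\end{proof}

\subsection{Calculating the law of the last front}

We measure the last front in units of the standard deviation of an isolated one:
\begin{align*}
\Delta=\frac{X_N(T)-\hat cT-\log z_N(T)}{\sqrt{DT}},\qquad\text{so that}\qquad\Var\Delta=\frac{\Var X_N(T)}{DT}.
\end{align*}
For continuous paths $b=(b_1,\dots,b_N)$ on $[0,1]$ and times $0=s_0\le s_1\le\dots\le s_N=1$, let
\begin{align*}
\mc E(s)=\sum_{j=1}^N\big[b_j(s_j)-b_j(s_{j-1})\big].
\end{align*}
Write $\langle\cdot\rangle$ for the uniform average over this simplex of times, and define
\begin{align*}
\Lambda_0(b)=\langle\mc E\rangle,\qquad\Lambda_a(b)=\frac1a\log\langle\e^{a\mc E}\rangle\quad(0<a<\infty),\qquad\Lambda_\infty(b)=\max_s\mc E(s).
\end{align*}
When the argument is omitted, $b$ is a standard Brownian motion in $\mathbb R^N$. We use the theorem of Baryshnikov \cite{baryshnikov01} and Gravner, Tracy and Widom \cite{gravner01}: $\Lambda_\infty$ has the law of the largest eigenvalue $\lambda_N$ of an $N\times N$ Hermitian matrix $M$ with density proportional to $\exp(-{\rm tr}\,M^2/2)$.

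\begin{theorem}\label{limit}
Fix $N\ge2$, let $\beta=0$, and assume $C_c(x)\to0$ as $|x|\to\infty$. Let $\ve\to0$ with
\begin{align*}
T/\log(1/\ve)\to\infty,\qquad\ve\log T\to0,\qquad\sqrt{DT}\to a\in[0,\infty].
\end{align*}
Then $\Delta\to\Lambda_a$ in law, with convergence of the mean and variance. For every $a$ we have $\Var\Lambda_a<1$. The two extreme cases are as follows.
\begin{enumerate}
\item[(i)] If $\ve T\to0$, the limit is a centered Gaussian with variance $4^{N-1}[(N-1)!]^2/(2N-1)!$.
\item[(ii)] If $\ve T\to\infty$, the limit is $\lambda_N$. For $N=2$ it has mean $2/\sqrt\pi$ and variance $2-4/\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b_j^\ve(s)=Y_j(Ts)/\sqrt{DT}$. Iterating (\ref{polymer}) gives
\begin{align}
\frac{\log Z_N(T)-\log z_N(T)}{\sqrt{DT}}=\Lambda^\ve(b^\ve),\qquad\Lambda^\ve(b):=\frac1{\sqrt{DT}}\log\int\e^{\sqrt{DT}\,\mc E(s)}\pi_T(\d s). \label{Lam}
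\end{align}
Here $\pi_T$ is a mixture, over $k=1,\dots,N$, of the uniform laws on the faces $s_1=\dots=s_{k-1}=0$. The weights $p_k$ are proportional to the terms of $z_N(T)$ in (\ref{detsol}). The case $k=1$ is the whole simplex, and
\begin{align}
p_k/p_1\le\big(\e^\ell N/(\kappa T)\big)^{k-1}. \label{weights}
\end{align}
Thus $p_1\to1$, and $\Lambda^\ve(b)\to\Lambda_a(b)$ for each continuous $b$. In addition,
\begin{align}
\Lambda^\ve(0)=0,\qquad|\Lambda^\ve(b)-\Lambda^\ve(b')|\le2\sum_j\sup|b_j-b_j'|. \label{lip}
\end{align}

Each $b_j^\ve$ is a standard Brownian motion. On $\Omega_0$ we have $\Phi_j-\Phi_k\ge-\log G_j$ for $j>k$. By (\ref{apart}), the fraction of $[0,T]$ on which this gap lies below any fixed level tends to zero. The double integral in (\ref{cross}) is bounded and vanishes as the gap grows. So the cross variations of the $b_j^\ve$ tend to zero in probability. By the martingale central limit theorem \cite[Theorem 7.1.4]{ethier86}, $b^\ve$ converges in law to a standard Brownian motion in $\mathbb R^N$.

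Together with (\ref{lip}), this gives $\Lambda^\ve(b^\ve)\to\Lambda_a$ in law, with bounded fourth moments. Theorem \ref{approx} gives
\begin{align}
\|\Delta-\Lambda^\ve(b^\ve)\|_2\le KN\big(\sqrt{L/T}+\sqrt{\ve L}\big), \label{err}
\end{align}
which tends to zero. This proves the convergence.

For $a<\infty$, the derivative of $\Lambda_a$ with respect to $\d b_j(r)$ is the probability that $s_{j-1}<r<s_j$ under the weight $\e^{a\mc E}$. For $0<r<1$ these $N$ probabilities lie in $(0,1)$ and sum to one. Their squares sum to less than one, so the Gaussian Poincar\'e inequality gives $\Var\Lambda_a<1$. For $a=\infty$, $\lambda_N$ is a $1$-Lipschitz function of $N^2$ standard Gaussians. It is not affine, so the Poincar\'e inequality is strict and again the variance is less than one.

For $a=0$ the same probabilities are binomial. With $n=N-1$,
\begin{align*}
\Var\Lambda_0=\sum_{k=0}^n\binom nk^2\int_0^1r^{2k}(1-r)^{2n-2k}\d r=\frac{(n!)^2}{(2n+1)!}\sum_{k=0}^n\binom{2k}k\binom{2n-2k}{n-k}=\frac{4^n(n!)^2}{(2n+1)!}.
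\end{align*}
Finally, diagonalizing a $2\times2$ matrix shows that $\lambda_2$ has the law of $(\xi_0+|\xi|)/\sqrt2$, where $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^3$ are independent standard Gaussians. Since $\mathbb E|\xi|=\sqrt{8/\pi}$, statement (ii) follows.
\end{proof}

The limit laws do not involve $\bar w$, which enters only the centering. The theorem applies to $C_c=C=\chi(1+|x|)\e^{-|x|}$, where every layer receives exactly the same noise. Some condition on $C_c$ is needed, though. If $C_c=C$ is constant, then all the $B_j$ coincide, $Z_N=\e^{B_1}z_N$, and the variance ratio tends to one.

\section{Deep networks and weak feedback}\label{ext}

\subsection{Many layers}

The error in Theorem \ref{approx} is explicit in $N$, so the depth may grow as the noise decreases. Recall that $N^{1/6}(\lambda_N-2\sqrt N)$ converges to the GUE Tracy--Widom law \cite{tracy94}, whose variance is $v_{\rm TW}\approx0.813$. The mean and variance also converge, by the tail bounds of \cite{ledoux10} and Gaussian concentration.

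\begin{theorem}\label{deep}
Let $C_c=0$ and $\beta=0$. Let $\ve\to0$, $N\to\infty$ and $\ve T\to\infty$ in such a way that
\begin{align*}
N^{7/6}\Big(\sqrt{\ve L}+\frac{\log(\ve T)}{\sqrt{\ve T}}\Big)\to0 .
\end{align*}
Then $N^{1/6}(\Delta-2\sqrt N)$ converges to the GUE Tracy--Widom law, and
\begin{align*}
\Var X_N(T)\sim v_{\rm TW}\,N^{-1/3}DT .
\end{align*}
\end{theorem}

\begin{proof}
The hypotheses of Theorem \ref{approx} hold eventually. Now $b^\ve$ is exactly a standard Brownian motion in $\mathbb R^N$, so $\Lambda_\infty(b^\ve)$ has the law of $\lambda_N$. It suffices to show that $\|\Delta-\Lambda_\infty(b^\ve)\|_2=o(N^{-1/6})$. The right side of (\ref{err}) is at most $KN\sqrt{\ve L}$, which is $o(N^{-1/6})$.

Since $T/N\to\infty$, (\ref{weights}) gives $p_1\ge1/2$. Let $r=1/(DT)$. A uniform point of the simplex is obtained by sorting $N-1$ independent uniform variables. It is therefore within $r$ of a maximizer of $\mc E$, in every coordinate, with probability at least $r^{N-1}$. If $\omega_j$ is the modulus of continuity of $b_j^\ve$, then
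\begin{align*}
0\le\Lambda_\infty(b^\ve)-\Lambda^\ve(b^\ve)\le2\sum_j\omega_j(r)+\frac{N\log(1/r)+\log2}{\sqrt{DT}}.
\end{align*}
Brownian motion satisfies $\|\omega_j(r)\|_2\le K\sqrt{r\log(1/r)}$. The right side thus has $L^2$ norm at most $KN\log(\ve T)/\sqrt{\ve T}=o(N^{-1/6})$.
\end{proof}

For example, $T=\ve^{-2}$ allows $N\sim\ve^{-\alpha}$ for any $0<\alpha<3/7$.

\subsection{Two layers with weak feedback}

For two layers with a very weak return connection, (\ref{Dplus}) gives a variance ratio near one. Theorem \ref{limit} gives $2-4/\pi$ when that connection is absent. The passage from one value to the other takes place at times of order $\ve/\beta^2$.

\begin{theorem}\label{feedback}
Let $N=2$ and assume $C_c(x)\to0$ as $|x|\to\infty$. Let $\ve\to0$ with
\begin{align*}
\ve T\to\infty,\qquad\ve\log T\to0,\qquad\frac{\beta}{2\theta^2}\sqrt{\frac{T}{2D}}\to\mu\in(0,\infty).
\end{align*}
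Then $\Delta$ converges in law to $(\xi_0+\mu+|\xi+\mu{\bf e}|)/\sqrt2$, where $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^3$ are independent standard Gaussians and ${\bf e}$ is a unit vector. Moreover,
\begin{align}
\frac{\Var X_2(T)}{DT}\to2+\frac{\mu^2}2-\frac12\Big[\sqrt{\frac2\pi}\,\e^{-\mu^2/2}+\Big(\mu+\frac1\mu\Big){\rm erf}\Big(\frac\mu{\sqrt2}\Big)\Big]^2. \label{crossover}
\end{align}
The right side tends to $2-4/\pi$ as $\mu\to0$ and to $1$ as $\mu\to\infty$.
\end{theorem}

\begin{proof}
Here $\beta T=O(\sqrt{\ve T})$, so Theorem \ref{approx} applies and $\|\Delta-\Lambda^\ve(b^\ve)\|_2\to0$. We have $H_2=0$. On $\Omega_0$, Lemma \ref{interface} gives
\begin{align*}
h_1(X_1(t),t)=\beta\int_0^t\e^{-(t-s)}S\big(X_1(t)-X_2(s)\big)\d s+O(\beta\e^{-R/2}),
\end{align*}
and $X_1(t)-X_2(s)\le\log G_2(t)+\bar c(t-s)+1$. Hence $h_1/\beta$ is close to one whenever $t$ is large and $G_2(t)$ is small. By (\ref{apart}) and the bound $0\le h_1\le\beta$, we get $H_1(Ts)/\sqrt{DT}\to\sqrt2\mu s$ in probability, uniformly in $s$. This rescaled term is also bounded.

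The proof of Theorem \ref{limit} now shows that $\Delta$ converges, with its first two moments, to
\begin{align*}
\max_{0\le s\le1}\big[b_1(s)+\sqrt2\mu s+b_2(1)-b_2(s)\big]=\frac{A_+(1)+2\max_{s\le1}A_-(s)-A_-(1)}{\sqrt2}.
\end{align*}
Here $A_\pm(s)=\mu s+(b_1(s)\pm b_2(s))/\sqrt2$ are independent Brownian motions with drift $\mu$. By the theorem of Rogers and Pitman \cite{rogers81}, twice the running maximum of $A_-$, minus $A_-$, has the law of the modulus of a three-dimensional Brownian motion started at zero with drift $\mu{\bf e}$. This identifies the limit. Formula (\ref{crossover}) follows because $|\xi+\mu{\bf e}|$ has second moment $3+\mu^2$, and its mean is the expression in brackets.
\end{proof}

\section{Discussion}

We have shown that, in the Heaviside model with exponential weights and weak noise, coupling can reduce the variance of a front without locking it. Reciprocal coupling averages the noise of two layers with fixed weights. In a feedforward chain the last front instead collects the noise of layer $1$ over a first interval of time, then that of layer $2$, and so on. For $T\ll1/\ve$ all choices of switching times count equally, and the result is Gaussian. For $T\gg1/\ve$ the most favorable choice dominates, and the result is a random matrix eigenvalue. The separation of the fronts also lets the network average noise that is common to all layers, as long as its correlations decay in space.

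Several questions remain. The linear structure in (\ref{detint}) is special to exponential weights. We expect the GUE limit to hold for other localized excitatory weights and for sigmoidal rates, since it should only require that a front be pushed when its driver comes close, but we have not proved this. The layers were taken to be identical, and Theorem \ref{feedback} indicates that speed differences of order $\sqrt{\ve/T}$ already change the limit law. Our estimates stop when $\log T$ is of order $1/\ve$, which is the scale on which noise alone can cross threshold near the front. Finally, the polymer approximation suggests that a general acyclic network gives Brownian last passage percolation on its graph. One could then ask which feedforward arrangement of $N$ layers produces the most reliable front.

\begin{thebibliography}{99}
\bibitem{douglas04} R. J. Douglas and K. A. C. Martin, Annu. Rev. Neurosci. {\bf 27}, 419 (2004).
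\bibitem{weiler08} N. Weiler, L. Wood, J. Yu, S. A. Solla, and G. M. G. Shepherd, Nat. Neurosci. {\bf 11}, 360 (2008).
\bibitem{ermentrout01} G. B. Ermentrout and D. Kleinfeld, Neuron {\bf 29}, 33 (2001).
\bibitem{kilpatrick14} Z. P. Kilpatrick, \emph{Coupling layers regularizes wave propagation in laminar stochastic neural fields}, arXiv:1311.2607.
\bibitem{oconnell01} N. O'Connell and M. Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. {\bf 96}, 285 (2001).
\bibitem{bressloff15} P. C. Bressloff and Z. P. Kilpatrick, \emph{Nonlinear Langevin equations for wandering patterns in stochastic neural fields}, arXiv:1410.1475.
\bibitem{poll17} D. B. Poll and Z. P. Kilpatrick, \emph{Velocity integration in a multilayer neural field model of spatial working memory}, arXiv:1611.02116.
\bibitem{bressloff12} P. C. Bressloff and M. A. Webber, \emph{Front propagation in stochastic neural fields}, SIAM J. Appl. Dyn. Syst. {\bf 11}, 708 (2012).
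\bibitem{kruger14} J. Kr\"uger and W. Stannat, \emph{Front propagation in stochastic neural fields: a rigorous mathematical framework}, arXiv:1406.2675.
\bibitem{inglis16} J. Inglis and J. MacLaurin, \emph{A general framework for stochastic traveling waves and patterns, with application to neural field equations}, arXiv:1506.08644.
\bibitem{lang16} E. Lang, \emph{A multiscale analysis of traveling waves in stochastic neural fields}, arXiv:1508.00919.
\bibitem{maclaurin20} J. MacLaurin, \emph{Metastability of waves and patterns subject to spatially-extended noise}, arXiv:2006.12627.
\bibitem{hamster20} C. Hamster and H. J. Hupkes, \emph{Stability of travelling waves on exponentially long timescales in stochastic reaction-diffusion equations}, arXiv:2003.02044.
\bibitem{coombes11} S. Coombes and C. R. Laing, \emph{Pulsating fronts in periodically modulated neural field models}, Phys. Rev. E {\bf 83}, 011912 (2011).
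\bibitem{stavrianidi26} A. Stavrianidi, \emph{Long-time behavior for systems of Fisher-KPP type with interacting components}, arXiv:2605.27783.
\bibitem{glynn91} P. W. Glynn and W. Whitt, \emph{Departures from many queues in series}, Ann. Appl. Probab. {\bf 1}, 546 (1991).
\bibitem{baryshnikov01} Yu. Baryshnikov, \emph{GUEs and queues}, Probab. Theory Related Fields {\bf 119}, 256 (2001).
\bibitem{gravner01} J. Gravner, C. A. Tracy, and H. Widom, \emph{Limit theorems for height fluctuations in a class of discrete space and time growth models}, J. Stat. Phys. {\bf 102}, 1085 (2001).
\bibitem{ethier86} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence} (Wiley, 1986).
\bibitem{tracy94} C. A. Tracy and H. Widom, \emph{Level-spacing distributions and the Airy kernel}, Commun. Math. Phys. {\bf 159}, 151 (1994).
\bibitem{ledoux10} M. Ledoux and B. Rider, \emph{Small deviations for beta ensembles}, Electron. J. Probab. {\bf 15}, 1319 (2010).
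\bibitem{rogers81} L. C. G. Rogers and J. W. Pitman, \emph{Markov functions}, Ann. Probab. {\bf 9}, 573 (1981).
\end{thebibliography}

\end{document}
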